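# Separating Invariants with a Bounded Number of Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dym and Gortler showed that $2D+1$ random members of a strongly separating family of invariants separate the orbits of a $D$-dimensional domain. Their random parameters are real numbers, and their finite precision argument needs a number of bits per entry that grows linearly with $D$. We ask whether the precision has to grow at all.

For their invariants of $n$ points in $\mathbb R^d$ under orthogonal, special orthogonal, Lorentz, special linear and general linear transformations, it does not. The same $2dn+1$ invariants separate all orbits with probability at least $1-2^{-n}$, using a number of bits that depends only on $d$. Precision independent of $n$ suffices for every semi-algebraic family obtained by polarization. Likewise, $4n-4$ random vectors with entries in one fixed finite set do phase retrieval in $\mathbb C^n$. For the sorting invariants of the permutation group, $\Theta(\log n)$ bits are necessary and sufficient for fixed $d\ge2$. Finally, we determine to leading order the precision at which $m$ random hyperplanes have no common point on an arbitrary algebraic set of dimension less than $m$ and given degree.

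---

Universality proofs for invariant neural networks usually begin with a short list of invariant functions that tells all orbits apart. Dym and Gortler [6] gave a general way to produce one. Start from a semi-algebraic family of invariants $p(x,w)$ on a $D$-dimensional set, such that any two orbits are distinguished by almost every parameter $w$. Then almost every choice of $2D+1$ parameters distinguishes all orbits simultaneously. For example, $2dn+1$ random functions $X\mapsto\|Xw\|^2$ determine a point cloud $X\in\mathbb R^{d\times n}$ up to an orthogonal transformation.

A computer draws its parameters from a finite set, about which an almost-everywhere statement says nothing. In [6, Section 4] the bad parameters of a polynomial family of degree $r$ are enclosed in a hypersurface of degree roughly $r^{2D+1}$. The Schwartz–Zippel lemma then shows that $O(D\log r)$ bits per entry are enough. For 1024 points in $\mathbb R^3$ this means several thousand bits for every weight. Families that are not polynomial, such as those built from sorting, are left open there. This suggests the following question.

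**Question:** If the number of invariants is kept at $2dn+1$, must the precision of their parameters grow with the number of points $n$?

The difficulty is that $2dn+1$ equations on a pair of point clouds leave almost no slack. The first $2dn$ equations may have exponentially many solution components, and the last equation has to miss them all. At bounded precision, the Schwartz–Zippel lemma bounds the chance of hitting each one only by a constant.

### 0.1 Main results

Most invariants in [6] come from *polarization*: they have the form $X\mapsto f(XW)$, where $f$ is one fixed function on $\mathbb R^{d\times k}$ and $W\in\mathbb R^{n\times k}$ is the parameter. Our main result, Theorem 1.3, says that for every semi-algebraic $f$ the required precision is independent of $n$.

**Example 0.1.** Fill $w_1,\dots,w_{6n+1}\in\mathbb Z^n$ with independent random 64-bit integers. With probability at least $1-2^{3-2n}$, the numbers $\|Xw_j\|^2$ determine every $X\in\mathbb R^{3\times n}$ up to the action of $O(3)$.

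Table 1 lists the applications. Sorting behaves differently from the other rows: its precision must grow, but only logarithmically. Some assumption on the family is needed, since Example 1.8 gives a family of degree 7 on a $D$-dimensional set for which no $2D+1$ parameters with $D$-bit entries separate.

| Group | Invariant | Number | Bits by the argument of [6] | Bits here |
|---|---|---|---|---|
| $O(d)$, $O_Q(d)$ | $\langle Xw,QXw\rangle$ | $2dn+1$ | $O(dn)$ | $O(d)$ |
| $SO(d)$ | $\lVert Xw\rVert^2+\det(XW)$ | $2dn+1$ | $O(dn\log d)$ | $O(d^2\log d)$ |
| $SL(d)$ | $\det(XW)$ | $2dn+1$ | $O(dn\log d)$ | $O(d^2\log d)$ |
| $GL(d)$ | $\det^2(XW)/\det(XX^T)$ | $2dn+1$ | not treated | $O(d^2\log d)$ |
| $S^1$ on $\mathbb C^n$ | $\lvert\langle x,w\rangle\rvert$ | $4n-4$ | $O(n)$ | $80$ |
| $S_n$ | $\langle v,\mathrm{sort}(X^Ta)\rangle$ | $2dn+1$ | not treated | $O(d\log (dn))$, and $\Omega(\log n)$ |

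*Table 1. Bits per real entry of the random parameters, for $d\ge 2$.*

The other construction in [6] applies a random linear projection to a long list of invariants. Here the question is when $m$ random hyperplanes have no common point on an algebraic set of dimension less than $m$ and degree $\Delta$. The standard estimate asks for more than $\log\Delta$ bits. Theorem 3.1 shows that about $(\log\Delta)/m$ bits suffice, which is optimal to leading order.

Throughout, only the parameters have finite precision. The inputs are arbitrary real point clouds, and the invariants are evaluated exactly.

### 0.2 Related work

**Separating invariants.** The theorem of [6] was extended to analytic families in [1], and sorted projections are studied in [4, 14]. These works use real parameters. Conca, Edidin, Hering and Vinzant [5] proved that $4n-4$ generic vectors do phase retrieval. Results for subgaussian vectors [13] allow discrete entries, but use $Cn$ measurements for a large constant $C$.

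**Hitting sets and hyperplane sections.** Heintz and Schnorr [10] showed that random points of a small grid detect all nonzero members of a variety of polynomials, provided their number exceeds the dimension by a constant factor; see also [16]. Inequality (2) below is their argument. With the minimal number of equations, the estimate in use for the failure probability is $m\Delta/2^b$, where $b$ is the number of bits; see [2], and [7] for the approach through Chow forms. We know of no earlier bound for general varieties that decays exponentially in $m$.

**Random matrices.** For a linear space, our question is whether a random matrix is singular. Kahn, Komlós and Szemerédi [11] proved the first exponential bound for sign matrices, and Karingula and Lovett [12] gave one that is uniform in the size of the entries. Together with [3], their result already settles real phase retrieval, which is the case $d=1$ of the first row of Table 1.

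From [11], in the form given by Tao and Vu [18], we take the idea of exchanging some random equations for auxiliary ones that are more likely to hold. Their auxiliary distribution is analyzed by Fourier methods adapted to hyperplanes. We instead use samples that are congruent to one another, which works for hypersurfaces of any degree. Grouping the integer points of a hypersurface by their residues modulo a prime is familiar from Heath-Brown's determinant method [8].

**Paper organization.** Section 1 proves the main theorem. Section 2 treats the group actions of Table 1, and Section 3 treats linear projections. One standard degree estimate is proved in the appendix.

## 1 Definitions and main theorem

### 1.1 Notation

Logarithms are to base 2. We fix a set $\Omega$ of $2^b$ consecutive integers containing $0$, where $b\ge1$. A vector or matrix is *$b$-bit random* if its entries are independent and uniform on $\Omega$. Different random parameters are always independent. The *density* of a set $S$ in a finite set $B$ is $|S\cap B|/|B|$. When $B$ is not named, it is the whole grid.

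### 1.2 Mathematical background

**Separation.** Let $G$ act on $\mathcal M$. Following [6], a semi-algebraic family of invariants $p(\cdot,w)$ *strongly separates* orbits if $\{w:p(x,w)=p(y,w)\}$ has measure zero whenever $x$ and $y$ lie in different orbits.

**Definition 1.1.** Let $r\ge1$. A function $f:\mathbb R^{d\times k}\to\mathbb R$ has *format* $(t,r)$ if the truth of $f(A)=f(B)$ is determined by the signs of $t$ real polynomials in $(A,B)$ whose degrees sum to at most $r$.

Every semi-algebraic function has a format, by quantifier elimination. A polynomial of degree $r$ has format $(1,r)$.

**Degrees.** Algebraic sets are complex, and a *variety* is a nonempty irreducible algebraic set. The degree of an algebraic set is the sum of the degrees of its irreducible components.

We use Bézout's inequality [9]. Suppose a polynomial $F$ of degree at most $r$, homogeneous in the projective case, does not vanish identically on a variety $C$. Then the components of $C\cap\{F=0\}$ have dimension $\dim C-1$, and their degrees sum to at most $r\deg C$. Also, $\deg(C\times C')=\deg C\cdot\deg C'$ for affine varieties. The following consequence is proved in the appendix.

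**Lemma 1.2.** Let $C$ be an affine variety, and let $\phi:C\to V$ be a polynomial map of degree at most $r$ into a vector space, not identically zero. The closure of $\{[\phi(z)]:\phi(z)\neq0\}$ in $\mathbb P(V)$ is a variety of some dimension $e\le\dim C$ and of degree at most $r^e\deg C$.

**Anti-concentration.** Let $\xi$ be a random vector in $\mathbb F^n$, for a field $\mathbb F$. Assume its coordinates are independent and take no value with probability greater than $\alpha$.

- A nonzero polynomial of degree at most $r$ vanishes at $\xi$ with probability at most $r\alpha$ (the Schwartz–Zippel lemma).
- A subspace of dimension $i$ contains $\xi$ with probability at most $\alpha^{n-i}$, because on it some $i$ coordinates determine the rest (Odlyzko's lemma; see [18]).

### 1.3 Main theorem

**Theorem 1.3.** Let $f:\mathbb R^{d\times k}\to\mathbb R$ have format $(t,r)$, and let $n\ge k$. Suppose that the functions $X\mapsto f(XW)$, $W\in\mathbb R^{n\times k}$, are invariant and strongly separating for a group action on $\mathcal M\subseteq\mathbb R^{d\times n}$. Let $m=2dn+1$, and let $W_1,\dots,W_m$ be $b$-bit random. Then the invariants $f(XW_1),\dots,f(XW_m)$ separate all orbits in $\mathcal M$, except with probability at most
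$$2^t(2r)^m\left(8r\,2^{-b/2}\right)^{n/(2k)}.$$
This is at most $2^{-n}$ whenever $b\ge 22dk\log(2r)+4kt$.

The property of polarization that we use is that the family is unchanged by the substitutions $W\mapsto AW$ with $A\in GL_n$. We will deduce Theorem 1.3 from a statement about all families with this symmetry.

**Theorem 1.4.** Let $V$ be the space of polynomials of degree at most $r$ on $\mathbb C^{n\times k}$, where $n\ge k$ and $r\geq 1$. Let $\mathcal P\subseteq\mathbb P(V)$ be an algebraic set of dimension less than $m$ and degree $\Delta$. Assume that $\mathcal P$ is stable under $P(W)\mapsto P(AW)$ for all $A\in GL_n(\mathbb C)$. If $W_1,\dots,W_m$ are $b$-bit random, then the probability that some member of $\mathcal P$ vanishes at all of them is at most
$$2^m\Delta\left(8r\,2^{-b/2}\right)^{n/(2k)}.$$

The proof needs two lemmas. The first bounds the failure probability by comparing the random equations with auxiliary ones. The second constructs the auxiliary equations.

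For the first lemma, let $\mathcal P$ be any projective algebraic set of dimension less than $m$ and degree $\Delta$. To each finite sequence $g$ of linear forms we attach a set $\mathcal C(g)$ of varieties. For the empty sequence it is the set of components of $\mathcal P$. Recursively, $\mathcal C(g_1,\dots,g_s)$ consists of all components of the sets $C\cap\{g_s=0\}$ with $C\in\mathcal C(g_1,\dots,g_{s-1})$. The union of $\mathcal C(g)$ is $\mathcal P\cap\{g=0\}$, and Bézout's inequality gives $|\mathcal C(g)|\le\Delta$.

We say that a sequence $g$ of length $s$ *reaches* a variety $K\subseteq\mathcal P$ if
$$K\subseteq C\quad\text{for some }C\in\mathcal C(g)\text{ with }\dim C\le m-1-s.$$
The empty sequence reaches every $K$.

**Lemma 1.5.** Let $h_1,\dots,h_m$ be independent random linear forms, and let $g$ be a random sequence of $s$ linear forms, all with finitely many possible values. For a variety $K\subseteq\mathcal P$ put
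$$\rho(K)=\max_j\Pr[h_j\text{ vanishes on }K],\qquad \pi(K)=\Pr[g\text{ reaches }K].$$
Then
$$\mathbb E\sum_K\frac{\pi(K)}{\rho(K)^{s+1}}\le\binom m{s+1}\Delta,$$
where the sum runs over the components of $\mathcal P\cap\{h_1=\dots=h_m=0\}$.

The forms in $g$ may depend on one another.

*Proof.* Draw $g$ independently of the $h_j$. The left side is the expected sum of $\rho(K)^{-s-1}$ over the components $K$ that $g$ reaches.

Let $K$ be such a component, and take $C_0\in\mathcal C(g)$ with $K\subseteq C_0$ and $\dim C_0\le m-1-s$. For $j=1,\dots,m$ choose a component $C_j$ of $C_{j-1}\cap\{h_j=0\}$ that contains $K$. Then $C_m=K$, by maximality of $K$. Each step with $C_j\ne C_{j-1}$ lowers the dimension, so there is a set $J$ of $s+1$ steps at which nothing changes. Omitting these steps shows that
$$K\in\mathcal C\big(g,(h_j)_{j\notin J}\big),\qquad\text{and }h_j\text{ vanishes on }K\text{ for all }j\in J.$$

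Now fix $J$, and condition on $g$ and $(h_j)_{j\notin J}$. At most $\Delta$ varieties satisfy the first condition. Each satisfies the second with probability at most $\rho(K)^{s+1}$. So each $J$ contributes at most $\Delta$ to the expectation. ∎

Markov's inequality gives two consequences, the second by taking $s=0$:
$$\Pr\big[\text{some component has }\pi(K)\ge\Gamma\rho(K)^{s+1}\big]\le\binom m{s+1}\frac\Delta\Gamma,\tag{1}$$
$$\Pr\big[\text{some component has }\rho(K)\le\eta\big]\le m\Delta\eta.\tag{2}$$

To apply (1) we need a single distribution on $s$-tuples that lands in every sufficiently dense hypersurface far more often than independent samples do. A hypersurface meets few residue classes modulo a prime, so it is unusually dense in some of them. We therefore take all $s$ samples from the same random class.

**Lemma 1.6.** Let $n\ge k$, $s=\lceil n/(2k)\rceil$, $r\ge1$, and $\theta=8r\,2^{-b/2}<1$. There is a random tuple $(U_1,\dots,U_s)$ of matrices in $\Omega^{n\times k}$ with the following property. If $S\subseteq\Omega^{n\times k}$ has density $\rho\ge\theta^s$ and lies in the zero set of a nonzero complex polynomial of degree at most $r$, then
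$$\Pr\big[U_1,\dots,U_s\in S,\text{ and their }sk\text{ columns are linearly independent}\big]\ge\theta^{-s}\rho^{s+1}.$$

*Proof.* First note that
$$n-sk+1\ge s.\tag{3}$$
This is clear for $s=1$. For $s\ge2$ we have $n\ge2k(s-1)+1$, so the left side is at least $k(s-2)+2\geq s$.

Put $N=2^b$, and use Bertrand's postulate to choose a prime $q$ with $\sqrt N/2\le q\le\sqrt N$. Each residue class modulo $q$ contains at most $2N/q$ elements of $\Omega$, and at least $M=\lfloor N/q\rfloor\ge\sqrt N/2>4$.

Let $R$ be the reduction modulo $q$ of a $b$-bit random matrix. Given $R$, draw $U_1,\dots,U_s$ independently and uniformly from the matrices in $\Omega^{n\times k}$ that reduce to $R$. Let $\rho_R$ be the density of $S$ in this class. Then $\mathbb E\rho_R=\rho$.

Vanishing on $S$ is a system of linear conditions, with integer coefficients, on the coefficients of a polynomial. Hence some integer polynomial of degree at most $r$, with coprime coefficients, vanishes on $S$. Its reduction modulo $q$ is nonzero and vanishes at $R$ whenever $\rho_R>0$. The Schwartz–Zippel lemma over $\mathbb F_q$ gives
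$$\rho\le\Pr[\rho_R>0]\le 2r/q\le\theta/2.\tag{4}$$

Condition on $R$ and on $U_1,\dots,U_{i-1}$. The entries of $U_i$ are independent and take each value with probability at most $1/M$. By Odlyzko's lemma and (3), the probability that some column of $U_i$ lies in the span of all the columns preceding it in $(U_1,\dots,U_i)$ is at most
$$\sum_{l=0}^{sk-1}M^{l-n}\le2M^{-s}\le2(\theta/4)^s\le\rho/2.$$
So, given $R$, the event in the lemma has probability at least $\varphi^s$, where $\varphi=\max(\rho_R-\rho/2,0)$.

We have $\mathbb E\varphi\ge\rho/2$ and $\Pr[\varphi>0]\le\theta/2$. Hölder's inequality and (4) now give
$$\mathbb E\varphi^s\ge(\theta/2)^{1-s}(\rho/2)^s=(\theta/2)\,\theta^{-s}\rho^s\ge\theta^{-s}\rho^{s+1}.\qquad∎$$

*Proof of Theorem 1.4.* Define $s$ and $\theta$ as in Lemma 1.6. We may assume $\theta<1$. Let $h_j$ be evaluation at $W_j$, which is a linear form on $V$. Let $g$ be the sequence of evaluations at the matrices $U_1,\dots,U_s$ of Lemma 1.6.

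We claim that whenever $s$ complex matrices have jointly independent columns, the members of $\mathcal P$ vanishing at all of them form a set of dimension at most $m-1-s$. A negative dimension means that the set is empty.

One tuple with this property can be built step by step. Pick one polynomial from each component of the current section of $\mathcal P$. Choose the next matrix outside the zero sets of these polynomials, keeping all columns independent. This is possible because $sk\le n$ by (3), and it lowers the dimension of every component. Any other tuple with independent columns is the image of this one under some $A\in GL_n(\mathbb C)$. Since $\mathcal P$ is stable, the two sections are isomorphic. This proves the claim.

For a variety $K\subseteq\mathcal P$, let $S_K$ be the set of common zeros of its members in $\Omega^{n\times k}$. Its density is $\rho(K)$. If all $U_i$ lie in $S_K$ and have jointly independent columns, then $g$ reaches $K$ by the claim. Lemma 1.6 therefore shows that every $K$ satisfies
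$$\rho(K)\le\theta^s\qquad\text{or}\qquad\pi(K)\ge\theta^{-s}\rho(K)^{s+1}.$$
By (1) and (2), the probability that $\mathcal P\cap\{h_1=\dots=h_m=0\}$ has any component at all is at most
$$\Big(m+\binom m{s+1}\Big)\Delta\theta^s\le2^m\Delta\,\theta^{n/(2k)}.\qquad∎$$

*Proof of Theorem 1.3.* Let $F_1,\dots,F_t$ be the polynomials of Definition 1.1, viewed as functions on $2d\times k$ matrices. For $I\subseteq\{1,\dots,t\}$ put $F_I=\prod_{i\in I}F_i$. Let $\mathcal P_I\subseteq\mathbb P(V)$ be the closure of the set of nonzero polynomials of the form
$$W\mapsto F_I(ZW),\qquad Z\in\mathbb C^{2d\times n}.$$
It is $GL_n$-stable because $Z(AW)=(ZA)W$. By Lemma 1.2 it has dimension at most $2dn<m$ and degree at most $r^{2dn}$. Apply Theorem 1.4 to each of the $2^t$ sets $\mathcal P_I$. Outside an event of the stated probability, no member of any $\mathcal P_I$ vanishes at all the $W_j$. Assume that this is the case.

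Let $X,Y\in\mathcal M$ lie in different orbits, and let $Z$ be $X$ stacked on $Y$. Let $I$ be the set of $i$ for which $W\mapsto F_i(ZW)$ is not the zero polynomial. Then $F_I(ZW_j)\ne0$ for some $j$. For real $W$ near this $W_j$, the signs of all the $F_i(ZW)$ are constant. So if $f(XW)=f(YW)$ held at $W_j$, it would hold on an open set, contradicting strong separation. Thus $W_j$ separates $X$ from $Y$.

For the last assertion, $m\le3dn$ gives $t+m\log(2r)+n\le n\,(t+4d\log(2r))$. The probability bound is therefore at most $2^{-n}$ once $b\ge4kt+16dk\log(2r)+2\log(8r)$. Finally, $2\log(8r)\le6\log(2r)$. ∎

**Remark 1.7.** The proofs use only three facts about the distribution of an entry. It is supported on finitely many rationals that can be reduced modulo the odd prime $q$. Each residue has probability at most $2/q$. Given the residue, each value has probability at most $1/M$.

These facts also hold for floating point numbers $\pm2^E\xi$, where $\xi$ is uniform on any $2^b$ consecutive integers and is independent of the sign and the bounded integer exponent $E$. Theorems 1.3 and 1.4 therefore hold unchanged for independent, identically distributed entries of this kind.

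### 1.4 The role of the symmetry assumption

For general families, the precision may have to grow linearly with the dimension, even if the parameters are chosen by hand.

**Example 1.8.** Let $T=\{0,\dots,2^D-1\}$ and $\mathcal M=(\mathbb R^D\setminus\{0\})\times T^3$. Let $\{\pm1\}\times S_3$ act by changing the sign of $x\in\mathbb R^D$ and permuting the entries of $c\in T^3$. The family
$$p\big((x,c),(\lambda,w)\big)=\langle x,w\rangle^2(\lambda-c_1)(\lambda-c_2)(\lambda-c_3)$$
is invariant and strongly separating. If the $c_i$ are replaced by their binary digits, then $\mathcal M$ becomes a $D$-dimensional subset of $\mathbb R^{4D}$ defined by quadratic conditions, and $p$ still has degree 7.

Take any $2D+1$ parameters $(\lambda_j,w_j)$ with $\lambda_j\in T$, and put $c=(\lambda_1,\lambda_2,\lambda_3)$. Split the other $2D-2$ vectors $w_j$ into two halves. Choose nonzero vectors $u\neq\pm v$, with $u$ orthogonal to the first half and $v$ orthogonal to the second. Then $(u+v,c)$ and $(u-v,c)$ lie in different orbits, and all $2D+1$ invariants agree on them.

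## 2 Finite precision invariants for point clouds

### 2.1 Invariance to linear groups

Let $Q$ be symmetric and invertible, and let $O_Q(d)$ be its isometry group. It is proved in [6, Section 2] that the families in the first four rows of Table 1 are strongly separating. For $O(d)$ and $SO(d)$ this holds on all of $\mathbb R^{d\times n}$. For $O_Q(d)$, $SL(d)$ and $GL(d)$ it holds on the matrices of rank $d$.

**Proposition 2.1.** Let $n>d\ge2$. For each of these groups, $2dn+1$ invariants from Table 1 with $b$-bit random parameters separate orbits on the above domain with probability at least $1-2^{-n}$. One can take $b=O(d)$ for $O(d)$ and $O_Q(d)$, and $b=O(d^2\log d)$ for $SO(d)$, $SL(d)$ and $GL(d)$.

*Proof.* Apply Theorem 1.3 with $t=1$. Take $(k,r)=(1,2)$ for $O(d)$ and $O_Q(d)$, $(k,r)=(d+1,d)$ for $SO(d)$, and $(k,r)=(d,d)$ for $SL(d)$.

For $GL(d)$, scaling reduces the problem to the set $\{\det(XX^T)=1\}$, acted on by the matrices of determinant $\pm1$. On this set the invariant equals $\det^2(XW)$, so we take $(k,r)=(d,2d)$. ∎

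For $O(3)$ and $b=64$, the bound of Theorem 1.3 is $2\cdot4^{6n+1}\cdot2^{-14n}=2^{3-2n}$. This proves Example 0.1.

### 2.2 Phase retrieval

Theorem 1.4 needs only that $m$ exceed the true dimension of $\mathcal P$. It therefore preserves sharper dimension counts, such as that of [5].

**Proposition 2.2.** Let $n\ge2$, and let $w_1,\dots,w_{4n-4}\in\mathbb C^n$ have independent $b$-bit random real and imaginary parts. With probability at least $1-2^{(9-b/8)n}$, the numbers $|\langle x,w_j\rangle|$ determine every $x\in\mathbb C^n$ up to a global phase. For $b=80$ this probability is at least $1-2^{-n}$.

*Proof.* Write $w=u+iv$ and $W=(u,v)$. For $H\in\mathbb C^{n\times n}$ let $P_H(W)=(u-iv)^TH(u+iv)$. The map $H\mapsto P_H$ is linear and injective, and $P_H(AW)=P_{A^THA}(W)$.

The nonzero matrices of rank at most two therefore give a $GL_n$-stable projective variety $\mathcal P$ of dimension $4n-5$. It is parametrized by quadratic polynomials, so its degree is at most $2^{4n-5}$ by Lemma 1.2.

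If $x$ and $y$ do not differ by a phase, then $H=xx^*-yy^*$ is nonzero and has rank at most two. For real $u,v$ we have $P_H(W)=|\langle x,w\rangle|^2-|\langle y,w\rangle|^2$. Theorem 1.4 with $k=r=2$ bounds the failure probability by $2^{8n}(16\cdot2^{-b/2})^{n/4}$. ∎

### 2.3 Permutation invariance

Let $S_n$ permute the columns of $X\in\mathbb R^{d\times n}$. The sorting invariants of [6] do not have the symmetry required by Theorem 1.4, but Lemmas 1.5 and 1.6 still apply.

**Theorem 2.3.** Let $m=2dn+1$, and let $a_j\in\mathbb Z^d$ and $v_j\in\mathbb Z^n$, $j=1,\dots,m$, be $b$-bit random. The invariants $\langle v_j,\mathrm{sort}(X^Ta_j)\rangle$ separate all $S_n$-orbits in $\mathbb R^{d\times n}$, except with probability at most
$$d\,m^d2^{-b}+(4mn^2)^m\left(8\cdot2^{-b/2}\right)^{n/2}.$$
In particular, $O(d\log(2dn)+\log(1/\varepsilon))$ bits give failure probability at most $\varepsilon$.

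*Proof.* Put $\theta=8\cdot2^{-b/2}$ and $s=\lceil n/2\rceil$. We may assume $\theta<1$. By the Schwartz–Zippel lemma, every $d$ of the $a_j$ are independent, except with probability at most $d\,m^d2^{-b}$. Fix such $a_j$.

*Step 1: few sorted projections agree.* If $X$ and $Y$ lie in different orbits, then $\mathrm{sort}(X^Ta_j)=\mathrm{sort}(Y^Ta_j)$ for at most $n(d-1)$ indices $j$. The argument is classical [17]. Cancel the common columns of $X$ and $Y$, with multiplicity, and pick a remaining column $x$ of $X$. Each such $a_j$ is orthogonal to $x-y\ne0$ for one of the at most $n$ remaining columns $y$ of $Y$. A nonzero vector is orthogonal to at most $d-1$ of the $a_j$.

*Step 2: reduction to linear systems.* Given $(X,Y)$, let $\Pi_j$ and $\Pi_j'$ be the permutation matrices that sort $X^Ta_j$ and $Y^Ta_j$, with ties broken by index. Define linear maps $L_j:\mathbb C^{2dn}\to\mathbb C^n$ by
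$$L_j(X',Y')=\Pi_jX'^Ta_j-\Pi_j'Y'^Ta_j.$$
Any $i\le d$ of these maps are jointly surjective onto $\mathbb C^{in}$, because the corresponding $a_j$ are independent.

The matrices $\Pi_j$ are determined by the signs of $H=m\binom n2$ linear forms in $X$. These forms have at most $\sum_{i\le dn}2^i\binom Hi\le(2H+1)^{dn}\le(mn^2)^{dn}$ sign vectors. So at most $(mn^2)^{2dn}$ lists $(L_1,\dots,L_m)$ occur.

Fix one list, and put $h_j(z)=v_j^TL_jz$. Suppose that $z=(X,Y)$ has this list, and that $X$ and $Y$ lie in different orbits but are not separated. Then $z\neq0$ and all $h_j(z)$ vanish. By Step 1, the set $J=\{j:L_jz=0\}$ has at most $n(d-1)$ elements. We bound the probability that such a $z$ exists, according to $J$.

*Step 3: $J$ is empty.* Use Lemma 1.5 with $\mathcal P=\mathbb P^{2dn-1}$. The only component $K$ is the projectivized common kernel of the $h_j$. Each set $S_j=\{v\in\Omega^n:v^TL_j\text{ vanishes on }K\}$ lies in a hyperplane, since $L_jz\ne0$. Let $S_i$ be the densest of them, so that its density is $\rho(K)$.

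Take $U_1,\dots,U_s$ from Lemma 1.6 with $k=r=1$, and consider the sequence $g^{(i)}=(U_1^TL_i,\dots,U_s^TL_i)$. As $L_i$ is surjective, independent vectors in $S_i$ give independent forms vanishing on $K$, and then $g^{(i)}$ reaches $K$. Hence either $\rho(K)\le\theta^s$, or $g^{(i)}$ reaches $K$ with probability at least $\theta^{-s}\rho(K)^{s+1}$.

Apply (2), and apply (1) once for each of the $m$ possible values of $i$. This case has probability at most $m2^m\theta^s$.

*Step 4: $J$ is a given set with $1\le|J|\le n(d-1)$.* The space $E=\bigcap_{j\in J}\ker L_j$ has dimension at most $2dn-n\min(|J|,d)$. The number $m'=m-|J|$ of remaining forms therefore satisfies
$$m'-\dim E\ge1+n\min(|J|,d)-|J|\ge n.$$
Use Lemma 1.5 with $\mathcal P=\mathbb P(E)$ and these $m'$ forms. Since $\dim\mathcal P\le m'-1-n$, the sequence of $n$ zero forms reaches every variety. The component containing $z$ has $\rho(K)\le2^{-b}$, because $L_jz\ne0$ for $j\notin J$. By (1), this case has probability at most $2^m2^{-bn}$.

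Summing over $J$, one list fails with probability at most $m2^m\theta^s+4^m2^{-bn}\le2\cdot4^m\theta^{n/2}$. Multiplying by the number of lists finishes the proof. ∎

The logarithm cannot be removed, even by using more invariants. The proof is a counting argument in the spirit of [15].

**Proposition 2.4.** Let $d\ge2$. Suppose that the maps $X\mapsto\mathrm{sort}(X^Ta)$, taken over all $a\in\mathbb Z^d$ with $\|a\|_\infty\le2^b$, together separate $S_n$-orbits. Then $b\ge\frac16\log n-\frac13\log\log(n+1)-O(1)$.

*Proof.* Put $N=2^b$ and $R=\lceil\sqrt{2n}\rceil$. The planar grid $\{0,\dots,R-1\}^2\times\{0\}^{d-2}$ has at least $\binom{2n}n\ge2^n$ subsets of size $n$. Only the first two coordinates of $a$ matter on this grid, which leaves at most $9N^2$ projections.

Each projection takes at most $2NR$ values on the grid, and a sorted projection is determined by the multiplicities of these values. Separation therefore forces $2^n\le(n+1)^{18N^3R}$, which gives the bound. ∎

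## 3 Linear projections

For linear equations no symmetry is needed. Using congruences modulo all the powers $1,2,\dots,2^{b-1}$ also gives the correct leading exponent.

**Theorem 3.1.** Let $\mathcal P\subseteq\mathbb P^{L-1}$ be an algebraic set of dimension less than $m$ and degree $\Delta$. The kernel of a $b$-bit random $m\times L$ matrix meets $\mathcal P$ with probability at most
$$\Delta\,(128\,b^3)^m\,2^{-b(m-8)}.$$

Thus $b=(1+o(1))(\log\Delta)/m$ bits suffice as $m$ and $(\log\Delta)/m$ tend to infinity, whatever the ambient dimension. When $\dim\mathcal P=m-1$, this gives a Noether normalization of $\mathcal P$ with integer coefficients of size $\Delta^{(1+o(1))/m}$.

The leading term is optimal even for matrices chosen by hand. Indeed, let $\mathcal P\subseteq\mathbb P^m$ be the union of all hyperplanes with coefficients in $\Omega$. It has degree at most $2^{b(m+1)}$, and it meets the kernel of every matrix in $\Omega^{m\times(m+1)}$.

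*Proof of Theorem 3.1.* We may assume $m>8$. Identify vectors in $\Omega^L$ with linear forms, and let the $h_j$ be the rows of the matrix. For $0\le\ell\le b$ put
$$B_\ell(u)=\{w\in\Omega^L:w\equiv u \bmod 2^\ell\}.$$
The classes of a given level $\ell$ all have the same size, and $B_b(u)=\{u\}$.

Draw $g_1=u$ uniformly from $\Omega^L$. Given $u$, draw $g_2,g_3,\dots$ independently from the following distribution $\nu_u$: choose $\ell\in\{0,\dots,b-1\}$ uniformly, and then choose a uniform point of $B_\ell(u)$. Let $\pi_s(K)$ be the probability that $(g_1,\dots,g_s)$ reaches $K$. We will show that every variety $K\subseteq\mathcal P$ with $\rho=\rho(K)>0$ satisfies
$$\sum_{s=0}^{m-1}\frac{\pi_s(K)}{\rho^{s+1}}\ge\Gamma:=(64b^3)^{-m}\,2^{b(m-8)}.\tag{5}$$
Summing Lemma 1.5 over $s$ then bounds the failure probability by $2^m\Delta/\Gamma$, as required. If $\rho\le8\cdot2^{-bm}$, the term $s=0$ already gives (5). So assume $\rho>8\cdot2^{-bm}$.

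*Step 1: residues of vanishing forms.* For a variety $C$ of dimension $j$, let $S_C$ be the set of forms in $\Omega^L$ that vanish on $C$. The integer forms vanishing on $C$ form a direct summand of $\mathbb Z^L$ of rank at most $L-j-1$. In a suitable basis of $\mathbb Z^L$, this summand is defined by the vanishing of at least $j+1$ coordinates. Consequently:

- (i) $S_C$ meets at most a fraction $2^{-\ell(j+1)}$ of the classes of level $\ell$.
- (ii) Inside any class of level $\ell<b$, the set $S_C$ meets at most a fraction $2^{-(j+1)}$ of the classes of level $\ell+1$.

*Step 2: good choices of $u$.* Write $S=S_K$. For $u\in S$, let $\rho_\ell(u)$ be the density of $S$ in $B_\ell(u)$, so that $\rho_0(u)=\rho$ and $\rho_b(u)=1$. For $\ell<b$ put
$$T_\ell(u)=\{w\in S\cap B_\ell(u):\rho_{\ell+1}(w)\le\rho_{\ell+1}(u)\},\qquad \tau_\ell(u)=\frac{|T_\ell(u)|}{|S\cap B_\ell(u)|}.$$
Call $u\in S$ *good* if:

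- (a) $\rho_\ell(u)\ge2^\ell\rho/(4b)$ for all $\ell<b$;
- (b) $\tau_\ell(u)\ge1/(4b)$ for all $\ell<b$;
- (c) $\sum_{\ell<b}\log(1/\tau_\ell(u))\le6b$;
- (d) the one-term sequence $(u)$ reaches $K$.

Let $u$ be uniform in $S$. By (i), $S$ meets at most a fraction $2^{-\ell}$ of the classes of level $\ell$. The points violating (a) at level $\ell$ thus have density at most $\rho/(4b)$. So (a) fails with probability at most $1/4$.

Given the class $B_\ell(u)$, the number $\tau_\ell(u)$ is the distribution function of $\rho_{\ell+1}(u)$ evaluated at its own value. Hence $\Pr[\tau_\ell\le x]\le x$, and (b) fails with probability at most $1/4$. It also follows that $\mathbb E\log(1/\tau_\ell)\le1/\ln2<3/2$. By Markov's inequality, (c) fails with probability at most $1/4$.

Fix a component $C$ of $\mathcal P$ containing $K$. Condition (d) can fail only if $\dim C=m-1$ and $u\in S_C$. In that case $S_C$ has density at most $2^{-bm}<\rho/8$, by (i) with $\ell=b$.

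Altogether, the good points have density at least $\rho/8$ in $\Omega^L$.

*Step 3: lowering the dimension once.* Fix a good $u$ and drop it from the notation. The set $T_\ell$ has density $\tau_\ell\rho_\ell$ in $B_\ell$, and density at most $\rho_{\ell+1}$ in each subclass of level $\ell+1$. Together with (c), this shows that
$$\beta_\ell:=\log\frac{\rho_{\ell+1}}{\tau_\ell\rho_\ell}\ge0,\qquad\sum_{\ell<b}\beta_\ell\le\log\frac1\rho+6b.$$
Let $t_j$ be the number of $\ell<b$ with $\beta_\ell\le j$.

Suppose that $t_j\ge1$, and choose $\ell\ge t_j-1$ with $\beta_\ell\le j$. Let $C$ be any variety of dimension $j$. By (ii), the density of $T_\ell\cap S_C$ in $B_\ell$ is at most $2^{-j-1}\rho_{\ell+1}\le\tau_\ell\rho_\ell/2$. Using (a) and (b), we obtain
$$\nu_u(S\setminus S_C)\ge\frac{\tau_\ell\rho_\ell}{2b}\ge\frac{2^{t_j}\rho}{64b^3}.\tag{6}$$
The same lower bound holds for $\nu_u(S)$.

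Now suppose that a sequence of length $m-1-j$ reaches $K$ through a variety $C$, so that $\dim C\le j$. If $\dim C=j$, appending a form from $S\setminus S_C$ gives a sequence that again reaches $K$. If $\dim C<j$, appending any form from $S$ does. In both cases, (6) bounds the probability of success from below.

*Step 4: multiplying the gains.* Start from the sequence $(u)$ and apply Step 3 for $j=m-2,m-3,\dots$, as long as $j\ge1$ and $t_j\ge1$. Let $s=s(u)\le m-1$ be the final length. The omitted $t_j$ are zero, because $t_j$ is nondecreasing in $j$. Moreover,
$$\sum_{j=1}^{m-2}t_j\ge\sum_{\ell<b}(m-2-\beta_\ell)\ge b(m-8)-\log\frac1\rho.$$
Given $u$, the sequence $(g_1,\dots,g_s)$ therefore reaches $K$ with probability at least
$$\rho^{s-1}(64b^3)^{-(m-2)}\,2^{\sum_jt_j}\ge8\Gamma\rho^{s}.$$
Divide by $\rho^{s+1}$ and average over $u\in\Omega^L$. Since the good points have density at least $\rho/8$, this proves (5). ∎

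**Corollary 3.2.** Let a group act on a semi-algebraic set $\mathcal M$ whose complex Zariski closure has dimension $D$ and degree $\delta$. Let $F:\mathcal M\to\mathbb R^L$ be a separating list of invariant polynomials of degree at most $r$. Let $m=2D+1$, and let $A$ be a $b$-bit random $m\times L$ matrix. Then $AF$ separates orbits, except with probability at most
$$\delta^2r^{2D}(128b^3)^m2^{-b(m-8)}.$$
For $D\ge8$, this is at most $2^{-D}$ with $b=O\big(\log(2r)+(\log\delta)/D\big)$ bits.

*Proof.* Apply Lemma 1.2 to $\phi(x,y)=F(x)-F(y)$ on each product of two components of the closure on which $\phi$ is not identically zero. The directions of the nonzero differences lie in an algebraic set of dimension at most $2D$ and degree at most $\delta^2r^{2D}$. Now apply Theorem 3.1. ∎

For instance, if $\mathcal M=\mathbb R^D$ and $r\le256$, then 32-bit integers fail with probability at most $2^{254-4D}$. One can also take $F$ to be one of the polynomial lists in Proposition 2.1. This gives $2D+1$ efficiently computable separating invariants on any invariant $D$-dimensional subset of its domain, with a precision that depends only on $d$ and $(\log\delta)/D$ when $D\geq 8$.

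## 4 Conclusion and future work

The polarized invariants of [6] keep their cardinality and their separation guarantee when their parameters are stored at a precision independent of the number of points. For fixed $d\ge 2$, the sorting invariants need logarithmic precision and no more.

Several questions remain. We have not optimized the constants, and we do not know whether the precision in Proposition 2.1 must grow with $d$. Our parameters are random, so the problem of exhibiting explicit separating parameters, raised in [6], is not solved here. Finally, it would be useful to know how stable these embeddings are, since that determines how accurately the invariants themselves must be evaluated.

## Appendix: Additional proofs

*Proof of Lemma 1.2.* Let $\mathcal P$ be the closure in question. It is the closure of the image of the irreducible set $C\setminus\{\phi=0\}$. Hence it is irreducible of dimension $e\le\dim C$, and the image contains a dense open subset of $\mathcal P$. A generic linear subspace of codimension $e$ meets $\mathcal P$ in exactly $\deg\mathcal P$ points, all of which lie in this open subset.

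Composing the $e$ equations of the subspace with $\phi$ gives $e$ equations of degree at most $r$ on $C$. By Bézout's inequality, their solution set has at most $r^e\deg C$ components. On each component, away from $\{\phi=0\}$, the map $[\phi]$ takes finitely many values, so by irreducibility it takes at most one. Each of the $\deg\mathcal P$ points is such a value. Therefore $\deg\mathcal P\le r^e\deg C$. ∎
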